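\documentclass[11pt]{article}
\usepackage[centering,top=1.5in,bottom=1.2in,left=1.1in,right=1.1in]{geometry}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Sn}{\mathbb{S}_n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Prob}{Prob}

\begin{document}
\title{Escape of All Spurious Critical Points on the\\ Low-rank SPSD Manifold by Volume Expansion}
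\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize
\textbf{Abstract.} Hou, Li and Zhang proved that the gradient flow of the least squares loss on the manifold of rank-$r$ symmetric positive semi-definite matrices almost surely avoids the spurious critical points of rank $r-1$. We give a short proof of their theorem. The divergence of the flow has a closed form, and it shows that the flow expands volume wherever the loss decays slowly. Since bounded sets have finite volume, almost every trajectory converges to the ground truth. The proof needs no invariant manifold theorem and no analysis at the boundary of the manifold. It also covers spurious critical points of every rank, as those authors conjectured, and it allows repeated eigenvalues.

\medskip
\textbf{AMS subject classifications.} 37C10, 65F55, 90C26, 15A23\par}

\section{Introduction}

A common way to recover a low-rank matrix is to minimize a loss function over matrices of the right rank. The model problem is
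\begin{equation*}
    \min_{Z\in\M_r} f(Z), \qquad f(Z)=\tfrac12\|Z-X\|_F^2,
\end{equation*}
where $\M_r$ is the manifold of $n\times n$ symmetric positive semi-definite (SPSD) matrices of rank $r$, and $X\in\M_r$ is the ground truth. Even here the global behavior of the Riemannian gradient flow is not obvious, because $\M_r$ is not closed. A trajectory may lose rank in the limit and converge to a matrix that contains only some of the eigen components of $X$. Such limits are called \emph{spurious critical points}.

Hou, Li and Zhang \cite[Theorem 3.1]{HLZ} showed that, if $X$ has distinct eigenvalues, a randomly initialized flow stays in $\M_r$ at all finite times and has probability zero of converging to a spurious critical point of rank $r-1$. They conjectured the same for lower ranks \cite[Section 5]{HLZ}. The obstacle is that the Hessian of $f$ blows up at the boundary of $\M_r$. Their proof removes this singularity by lifting the flow to a space of factors and rescaling time. It then extends the new vector field to the boundary in a $C^1$ manner, shows that each spurious point lifts to a submanifold of strict saddles, and applies the center manifold theorem.

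In this paper, we use the singularity instead of removing it. The Hessian eigenvalues that blow up are all negative, so they make the flow expand volume. On the other hand, the flow maps each sublevel set of $f$ into itself, and these sets have finite volume. Comparing the two facts gives $Z_t\to X$ for almost every initial point (Theorem \ref{thm:main}). This contains both the theorem and the conjecture above. The argument consists of one trace computation, one application of Weyl's inequality, and Liouville's formula.

The mechanism is already visible for $2\times2$ matrices.

\begin{example}\label{ex:cone}
Let $n=2$, $r=1$ and $X=\mathrm{diag}(1,0)$. Write $Z=suu^\top$ with $s>0$ and $u=(\cos\theta,\sin\theta)^\top$. The gradient flow is
\begin{equation*}
    \dot s=\cos^2\theta-s,\qquad \dot\theta=-\frac{\sin\theta\cos\theta}{s}.
\end{equation*}
On the ray $\theta=\pi/2$ we have $s_t=e^{-t}s_0$, so $Z_t$ converges to the spurious critical point $0$. The area element of $\M_1$ is $\sqrt2\,s\,\rd s\,\rd\theta$, and the divergence of the flow is
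\begin{equation*}
    \frac1s\,\partial_s(s\dot s)+\partial_\theta\dot\theta=\frac{\sin^2\theta}{s}-2 .
\end{equation*}
This tends to $+\infty$ along the ray. A set of positive area cannot expand in this way and remain in a bounded part of $\M_1$.
\end{example}

\subsection{Related work}

\noindent\textbf{Spurious critical points.} The closest work is \cite{HLZ}, from which we take the problem and the terminology. We know of no other proof of its main theorem. An earlier paper by the same authors \cite{HLZfast} proves fast convergence with high probability, under additional assumptions on the whole trajectory. Levin, Kileel and Boumal \cite{LKB} study the loss of rank for general objective functions under the name \emph{apocalypse}, and avoid it by changing the algorithm.

\medskip
\noindent\textbf{Escape of saddle points.} The usual route to almost sure escape is the center-stable manifold theorem; see \cite{LSJR} for strict saddles and \cite{HLZsaddle} for strict critical submanifolds. Achour, Hryniewicz and Westdickenberg \cite{AHW} reach certain non-strict saddles by applying it after a blow-up. This route requires a linearization at the limit point, which is the source of the technical work in \cite{HLZ} and of the restriction to rank $r-1$.

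\medskip
\noindent\textbf{Density functions.} Rantzer \cite{Rantzer} showed that almost everywhere convergence of $\dot x=V(x)$ can be deduced from Liouville's formula, given a suitably integrable density $\rho$ with $\dv(\rho V)>0$. He also considered negative powers of Lyapunov functions as densities. Our last step is a version of his argument. What we add is that $\rho=f^{-p}$ is such a density on $\M_r\setminus\{X\}$ for an explicit $p$ (Lemma \ref{lem:key}).

\medskip
\noindent\textbf{Curvature of low-rank manifolds.} The inverse singular values in the Riemannian Hessian are well known \cite{Vandereycken}. Our divergence formula (Lemma \ref{lem:div}) amounts to the formula for the mean curvature of $\M_r$, which appears for real matrices in the work of Yu, Zheng, Lu, Menon and Zhang on Langevin sampling \cite{YZLMZ}. We include its short derivation. Feppon and Lermusiaux \cite{FL} compute the principal curvatures of the manifold of all rank-$r$ matrices, and state an almost everywhere convergence result for a gradient flow on it. For $n\ge2$ the SPSD matrices are a null subset of that manifold, so such a result does not settle the present question.

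\subsection{Organization of this paper}
Section \ref{sec:prelim} fixes the setting and recalls Liouville's formula. Section \ref{sec:main} states and proves the main result. Section \ref{sec:discussion} comments on the scope of the method.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notations.} We treat real and complex matrices together, with $\beta=1$ if $\F=\R$ and $\beta=2$ if $\F=\CC$. The Hermitian matrices in $\F^{n\times n}$ form a real Euclidean space $\Sn$, with inner product $\langle A,B\rangle=\tr(AB)$ and norm $\|\cdot\|_F$. We write $\sigma_1(A)\ge\dots\ge\sigma_n(A)$ for the eigenvalues of $A\in\Sn$, and $A^\dagger$ for its pseudo-inverse.

\subsection{Manifold setting}

Fix $1\le r\le n$ and let $\M_r=\{Z\in\Sn:\ Z\succcurlyeq0,\ \rank Z=r\}$. Let $Q=Q(Z)$ be the orthogonal projector onto $\ker Z$. In an eigenbasis of $Z\in\M_r$, the nearby points of $\M_r$ are the matrices
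\begin{equation*}
    \begin{pmatrix}S&B^*\\ B&BS^{-1}B^*\end{pmatrix},\qquad S\in\mathbb{S}_r,\quad S\succ0,\quad B\in\F^{(n-r)\times r},
\end{equation*}
and $Z$ itself has $B=0$. Hence $\M_r$ is an embedded submanifold of $\Sn$, with dimension and tangent space
\begin{equation*}
    d=r+\beta\Big(\frac{r(r-1)}2+r(n-r)\Big),\qquad T_Z=\{\xi\in\Sn:\ Q\xi Q=0\}.
\end{equation*}
The orthogonal projection onto $T_Z$ is $A\mapsto A-QAQ$. The first $r$ columns of the matrix above are a basis of its range, so $Q$ and $Z^\dagger=(Z+Q)^{-1}-Q$ are smooth on $\M_r$. We give $\M_r$ the metric induced by $\Sn$. Its Riemannian volume, denoted by $\vol$, is the $d$-dimensional Hausdorff measure.

\begin{lemma}[Finite volume]\label{lem:finite}
Every bounded Borel subset of $\M_r$ has finite volume.
\end{lemma}

\begin{proof}
Write $Z\in\M_r$ as $R^*R$ with $R\in\F^{r\times n}$. By the QR decomposition, we can take $R$ with real diagonal and with zeros below the diagonal. Such matrices form a real vector space of dimension $d$, and $\|R\|_F^2=\tr Z$. Thus a bounded subset of $\M_r$ lies in the image of a ball of $\R^d$ under the map $R\mapsto R^*R$, which is Lipschitz on that ball.
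\end{proof}

\subsection{Spurious critical points and random initialization}

\begin{definition}[Spurious critical points, \cite{HLZ}]
A \emph{spurious critical point} is a matrix obtained by deleting at least one term from an eigenvalue decomposition $X=\sum_{i=1}^r\lambda_ix_ix_i^*$. Those of rank $s$ form the set $\cS_s$, and $\cS_\#=\bigcup_{s=0}^{r-1}\cS_s$.
\end{definition}

The only property of these points that we need is $X\notin\cS_\#$.

By a \emph{random initialization} we mean a random $Z_0\in\M_r$ whose law is absolutely continuous with respect to $\vol$. Thus, as in \cite{HLZ}, almost sure escape means that the exceptional initial points form a set of measure zero. Example \ref{ex:cone} shows that this set need not be empty. The definition includes $Z_0=YY^*$ where $Y$ has a density on $\F^{n\times r}$. It also includes $Z_0=USU^*$ where $(U,S)$ has a density on the product of the Stiefel manifold and the positive definite cone. Indeed, both maps are submersions onto $\M_r$ at factors of full rank.

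\subsection{Liouville's formula}

The divergence of a smooth tangent vector field $V$ on $\M_r$ is
\begin{equation*}
    \dv V(Z)=\sum_{k=1}^d\langle \xi_k,\,DV(Z)[\xi_k]\rangle,
\end{equation*}
where $\xi_1,\dots,\xi_d$ is any orthonormal basis of $T_Z$ and $DV(Z)[\xi]$ is the directional derivative. It is the logarithmic growth rate of the Jacobian determinant of the flow. The change of variables formula therefore takes the following classical form, which does not require the manifold to be complete.

\begin{lemma}[Liouville's formula, see {\cite[Chapters 9 and 16]{Lee}}]\label{lem:liouville}
Suppose that for every $Z_0\in\M_r$, the solution $Z_t=\Phi_t(Z_0)$ of $\dot Z=V(Z)$ exists in $\M_r$ for all $t\ge0$. Then $\Phi_t$ is a diffeomorphism onto an open subset of $\M_r$, and for every Borel set $\cB\subset\M_r$,
\begin{equation*}
    \vol(\Phi_t(\cB))=\int_{\cB}\exp\Big(\int_0^t\dv V(Z_\tau)\,\rd\tau\Big)\,\rd\!\vol(Z_0).
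\end{equation*}
\end{lemma}

\section{Main result}\label{sec:main}

\begin{theorem}[Asymptotic escape of $\cS_\#$]\label{thm:main}
Let $X\in\M_r$ and $f(Z)=\frac12\|Z-X\|_F^2$. For every $Z_0\in\M_r$, the gradient flow $Z_t$ of $f$ exists and lies in $\M_r$ for all $0\le t<\infty$. For almost every $Z_0$, it converges to $X$. In particular, under a random initialization,
\begin{equation*}
    \Prob\Big(\lim_{t\to\infty}Z_t\in\cS_s\Big)=0\qquad\text{for every }0\le s\le r-1.
\end{equation*}
\end{theorem}

Theorem 3.1 of \cite{HLZ} is the case where $s=r-1$ and $X$ has distinct eigenvalues. We first check that the flow exists. We then compute its divergence and compare it with the decay rate of $f$.

\subsection{Existence of the gradient flow}

From now on, $V=-\grad f$. Projecting $X-Z$ onto $T_Z$ gives
\begin{equation}\label{eq:V}
    V=X-Z-N,\qquad N:=QXQ.
\end{equation}
The matrix $N$ is positive semi-definite, has rank at most $r$, and satisfies $ZN=0$. Since $V$ and $N$ are the tangent and normal parts of $X-Z$, we have
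\begin{equation}\label{eq:f}
    2f=\|V\|_F^2+\|N\|_F^2,\qquad \frac{\rd}{\rd t}f(Z_t)=-\|V(Z_t)\|_F^2 .
\end{equation}

As in \cite[Lemma 2.7]{HLZ}, existence follows from Gr\"onwall's inequality. We apply it to $\tr Z^\dagger$, which is smooth even where eigenvalues collide.

\begin{lemma}[Existence]\label{lem:exist}
For every $Z_0\in\M_r$, the solution of $\dot Z=V(Z)$ exists in $\M_r$ for all $t\ge0$.
\end{lemma}

\begin{proof}
On the maximal interval of existence, let $G=Z_t^\dagger$. This is a curve in $\M_r$ with the same kernel as $Z_t$, so $Q\dot GQ=0$. Differentiate $G=GZG$ and take traces. Since $GZ=ZG=I-Q$, we get $\tr\dot G=2\tr\dot G+\tr(GVG)$. By \eqref{eq:V} and $GN=0$,
\begin{equation*}
    \tr\dot G=-\tr(GVG)=\tr G-\tr(GXG)\le\tr G .
\end{equation*}
Hence $\sigma_r(Z_t)^{-1}\le\tr Z_t^\dagger\le e^t\tr Z_0^\dagger$. Also $f(Z_t)\le f(Z_0)$. On bounded time intervals the solution therefore stays in a compact subset of $\M_r$, so it exists for all $t\ge0$.
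\end{proof}

\subsection{Divergence of the gradient flow}

\begin{lemma}[Divergence]\label{lem:div}
On $\M_r$ we have $\dv V=\beta\,\tr(N)\,\tr(Z^\dagger)-d$.
\end{lemma}

\begin{proof}
Let $\xi\in T_Z$ be a unit vector, and let $Q'=DQ(Z)[\xi]$. Differentiating $ZQ=0$ and multiplying on the left by $Z^\dagger$ gives $(I-Q)Q'=-Z^\dagger\xi Q$. Since $Q\xi=Q\xi(I-Q)$, it follows that $Q\xi Q'=-Q\xi Z^\dagger\xi Q$. Now $DV(Z)[\xi]=-\xi-Q'XQ-QXQ'$, so
\begin{equation}\label{eq:quad}
    \langle\xi,DV(Z)[\xi]\rangle=-1-2\operatorname{Re}\tr(Q\xi Q'X)=-1+2\tr(Q\xi Z^\dagger\xi QX).
\end{equation}
Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $Z$ for the eigenvalues $\sigma_1(Z),\dots,\sigma_n(Z)$. Take an orthonormal basis of $\{\xi\in\Sn: Q\xi=0\}$, on which the last term of \eqref{eq:quad} vanishes. Complete it to an orthonormal basis of $T_Z$ with the matrices
\begin{equation*}
    \xi=\tfrac1{\sqrt2}\,(\omega\,u_ju_i^*+\bar\omega\,u_iu_j^*),\qquad i\le r<j,
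\end{equation*}
where $\omega=1$ if $\F=\R$, and $\omega\in\{1,\sqrt{-1}\}$ if $\F=\CC$. For such $\xi$ we have $Q\xi=\omega u_ju_i^*/\sqrt2$, so the last term of \eqref{eq:quad} equals $u_j^*Xu_j/\sigma_i(Z)$. Summing over the basis and using $\sum_{j>r}u_j^*Xu_j=\tr N$ gives the formula.
\end{proof}

The next lemma says that at every point, either $\log f$ decreases at a definite rate or volume grows at a definite rate.

\begin{lemma}[Decay or expansion]\label{lem:key}
Let $p=(d+1)^3$. On $\M_r\setminus\{X\}$ we have
\begin{equation*}
    \dv V+p\,\frac{\|V\|_F^2}{f}\ \ge\ 1 .
\end{equation*}
\end{lemma}

\begin{proof}
Let $K=d+1$. Suppose first that $\tr N\le K\|V\|_F$. Since $\|N\|_F\le\tr N$, equation \eqref{eq:f} gives $f\le K^2\|V\|_F^2$. Thus $p\|V\|_F^2/f\ge d+1$, while $\dv V\ge-d$ by Lemma \ref{lem:div}.

Suppose now that $\tr N>K\|V\|_F$. Then $N\ne0$, so $r<n$. Since $\rank N\le r<K$, we also have $\sigma_1(N)>\|V\|_F$. Because $ZN=0$, the nonzero eigenvalues of $Z+N$ are those of $Z$ together with those of $N$. Applying Weyl's inequality (Lemma \ref{lem:weyl}) to $Z+N=X-V$, we obtain
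\begin{equation*}
    \min\{\sigma_r(Z),\sigma_1(N)\}\le\sigma_{r+1}(Z+N)\le\sigma_{r+1}(X)+\|V\|_F=\|V\|_F .
\end{equation*}
This forces $\sigma_r(Z)\le\|V\|_F$. Hence $\tr(N)\tr(Z^\dagger)\ge\tr(N)/\sigma_r(Z)>K$, and $\dv V>1$ by Lemma \ref{lem:div}.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
The first assertion is Lemma \ref{lem:exist}. Fix $c>0$ and let $\cB=\{Z\in\M_r:\ 0<f(Z)<c\}$. By Lemma \ref{lem:finite}, $\vol(\cB)<\infty$. Moreover $\Phi_t(\cB)\subset\cB$, because $f$ does not increase along the flow, and $\Phi_t$ is injective and fixes $X$.

For $Z_0\in\cB$, Lemma \ref{lem:key} and \eqref{eq:f} give
\begin{equation*}
    \dv V(Z_t)\ge 1+p\,\frac{\rd}{\rd t}\log f(Z_t).
\end{equation*}
Inserting this into Liouville's formula, we find that for all $t\ge0$,
\begin{equation}\label{eq:moment}
    \vol(\cB)\ \ge\ \vol(\Phi_t(\cB))\ \ge\ e^{t}\int_{\cB}\Big(\frac{f(Z_t)}{f(Z_0)}\Big)^{p}\,\rd\!\vol(Z_0).
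\end{equation}
The function $f(Z_t)$ decreases to a limit $f_\infty(Z_0)\ge0$. By \eqref{eq:moment}, the integral of $(f_\infty/f)^p$ over $\cB$ is at most $e^{-t}\vol(\cB)$ for every $t$, so it is zero. Thus $f_\infty(Z_0)=0$, that is, $Z_t\to X$, for almost every $Z_0\in\cB$. Taking $c=1,2,\dots$ gives the same conclusion almost everywhere on $\M_r$. The last assertion follows because $X\notin\cS_\#$.
\end{proof}

\section{Discussion}\label{sec:discussion}

All derivatives in the proof are taken inside $\M_r$, and the limits of the exceptional trajectories are never identified. This is why neither the rank of a spurious critical point nor the multiplicities of the eigenvalues of $X$ play a role. In fact, we only used $X\succcurlyeq0$ and $\rank X\le r$. Almost sure convergence to $X$ therefore also holds when $r$ overestimates the rank of the ground truth.

Inequality \eqref{eq:moment} is quantitative. Let $Z_0$ be uniformly distributed on $\cB$, and let $\epsilon,\delta\in(0,1)$. By Markov's inequality, with probability at least $1-\delta$ we have $f(Z_t)\le\epsilon f(Z_0)$ for all $t\ge p\log(1/\epsilon)+\log(1/\delta)$. The dependence on $n$ is much worse than in \cite{HLZfast}, but no assumption on the trajectory is needed.

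The method has two limitations. First, it relies on positivity. On the manifold of all rank-$r$ matrices, the nonzero principal curvatures come in pairs of opposite sign \cite{FL}, so they cancel in the divergence. Second, it uses the injectivity of the flow, which a discrete iteration need not have. We make no claim about gradient descent, for which \cite[Lemma 4.1]{HLZ} gives a separate statement with step size proportional to $\sigma_r(Z_k)$. It would be interesting to know whether a volume argument can handle a fixed step size.

\appendix
\section{Auxiliary lemma}

\begin{lemma}[Weyl's inequality, {\cite[Section 4.3]{HJ}}]\label{lem:weyl}
For $A,E\in\Sn$ and $1\le k\le n$,
\begin{equation*}
    \sigma_k(A+E)\le\sigma_k(A)+\sigma_1(E)\le\sigma_k(A)+\|E\|_F .
\end{equation*}
\end{lemma}

\end{document}
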